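\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\tP}{\widetilde{\mathbf{P}}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Proof of the Relationship between Maximum Principle and
Dynamic Programming Principle for Risk-Sensitive Control with a $C^{1,2}$
Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
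Dong and Shi related the adjoint processes of the risk-sensitive maximum
principle to the value function $V$, assuming up to four space derivatives of
$V$. We give a short proof of their relations under the same assumptions on the
coefficients. It needs only $V\in C^{1,2}$ with bounded derivatives, and rests
on one It\^o identity, used twice. Two examples show that the relations can fail
for some square-integrable solutions of the adjoint equations, so a solution has
to be selected. We take the equations in their linear form, with a weighted
integrability condition. Every square-integrable solution of that form meets the
condition if the diffusion coefficient is bounded or the running cost is bounded
above.

\vspace{2mm}
\noindent{\bf Keywords:}\quad Risk-sensitive control, maximum principle, dynamic
programming principle, adjoint process

\section{Introduction}

The \emph{maximum principle} (MP) describes an optimal control through adjoint
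processes, and the \emph{dynamic programming principle} (DPP) describes it
through the value function. When the latter is smooth, its gradient along the
optimal state is the first-order adjoint process. See Fleming and Rishel
\cite{FR75} for deterministic systems, and Bensoussan \cite{B82} and Yong and
Zhou \cite{YZ99} for diffusions. Zhou \cite{Z91} treated nonsmooth value
functions and included the second-order adjoint process of Peng \cite{P90}.

We study this relationship for the controlled \emph{stochastic differential
equation} (SDE)
\begin{equation}\label{state}
 dX_s=f(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s,\qquad X_t=x,
\end{equation}
with the risk-sensitive cost
\begin{equation}\label{cost}
 J(t,x;u)=\mu^{-1}\log\E\exp\Big\{\mu\int_t^T l(s,X_s,u_s)\,ds+\mu g(X_T)\Big\},
 \qquad \mu>0.
\end{equation}
Such costs go back to Jacobson \cite{J73}. Maximum principles for them were
obtained by Whittle \cite{W90}, Lim and Zhou \cite{LZ05}, Djehiche et al.\
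\cite{DTT15} and Moon et al.\ \cite{MDB19}. El Karoui and Hamad\`ene \cite{EH03}
expressed the cost through a quadratic \emph{backward SDE} (BSDE), and Moon
\cite{M21} developed the DPP in that formulation.

Dong and Shi \cite[Theorem 3.1]{DS25} showed that an optimal control $\bar u$
attains the minimum in the Hamilton--Jacobi--Bellman (HJB) equation along the
optimal state $\bar X$, and gave the relations
\begin{equation}\label{intro}
 p_s=V_x(s,\bar X_s),\qquad
 q_s=V_{xx}(s,\bar X_s)\sigma(s,\bar X_s,\bar u_s),\qquad
 V_{xx}(s,\bar X_s)\le P_s
\end{equation}
between the value function $V$ and the adjoint processes $(p,q)$, $(P,Q)$. They
assume $V\in C^{1,3}$ for the equalities and $V\in C^{1,4}$ for the inequality,
together with continuous mixed derivatives.

Two routes to such relations are in use. The one in \cite{DS25} differentiates
the HJB expression twice, applies It\^o's formula to $V_x$ and $V_{xx}$, and ends
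with the comparison theorem of Hu and Peng \cite{HP06} for matrix-valued BSDEs.
Cui et al.\ \cite{CNW26} follow this route for mean-field problems, where the
comparison step confines their second-order result to dimension one. The other
route, from \cite{Z91} and Nie et al.\ \cite{NSW17}, restarts the system at a
nearby point and expands the state and the cost to second order. Dong and Shi
\cite{DS26} carried it out for \eqref{cost} with bounded $l$, by means of
remainder estimates for BSDEs with BMO coefficients. For $V\in C^{1,2}$ their jet
inclusions give the first and third relations in \eqref{intro}.

Our proof applies It\^o's formula to $V$ itself along $\bar X+\e\xi$, where $\xi$
does not depend on $\e$. A first difference in $\e$, with $\xi$ constant, gives
both equalities in \eqref{intro}. A second difference, with $\xi$ solving the
linearized state equation, gives the inequality. Only Taylor's formula on bounded
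sets is needed to pass to the limit. Thus the third and fourth derivatives of
$V$, the matrix comparison theorem, and the estimates for perturbed SDEs and
BSDEs all drop out.

Several ingredients are classical. The fact that the HJB expression is minimal at
the optimal state underlies the proofs in \cite{B82,YZ99,DS25}. The pairing of
$P$ with a linearized state is from \cite{P90,Z91}, and the exponential
transformation is used in \cite{EH03,LZ05,DTT15}. The integrand of a BSDE has
been identified under low regularity before, by computing a quadratic
covariation; see Imkeller et al.\ \cite{IRR}. Our contribution is to obtain all
of \eqref{intro} from the single identity \eqref{key} below.

One point in the statement of \cite{DS25} needs a correction. The adjoint
processes are introduced there as the unique square-integrable solutions of their
equations. Uniqueness in this class can fail, and \eqref{intro} can then fail for
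some of the solutions. We therefore use the linear form of the equations, as
\cite{DS26} does, with the integrability condition of Definition~\ref{def}. For
square-integrable solutions this condition is automatic if $\sigma$ is bounded or
$l$ is bounded above. No such condition is needed to show that the right-hand
sides of the equalities in \eqref{intro} solve the first-order equation of
\cite{DS25}.

Section 2 states the problem, the DPP and the adjoint equations. Section 3
contains the theorem and its proof. Section 4, which is not used in the proof,
gives two examples of non-uniqueness. Section 5 concludes.

\emph{Notations.} We write $\ip{\cdot}{\cdot}$, $|\cdot|$ and $^\top$ for the
Euclidean product, norm and transpose. Subscripts $x$ and $xx$ denote derivatives
in the state, $V_s$ is the time derivative of $V$, and $\varphi_{xx}[\xi,\xi]$ is
the second derivative of $\varphi$ in the direction $\xi$. The columns of an
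$n\times d$ matrix $\sigma$ are $\sigma_j$, and $j$ runs over $1,\dots,d$. As in
\cite{DS25}, $V\in C^{1,2}$ means that $V,V_s,V_x,V_{xx}$ are continuous on
$[0,T]\times\R^n$ and that $V_s,V_{xx}$ are bounded.

\section{Problem statement and preliminaries}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space
$(\Omega,\F,\PP)$, and let $\{\F^t_s\}_{s\ge t}$ be the augmented filtration of
its increments after time $t$. Fix $T>0$ and a compact set $U\subset\R^m$. The set
$\mathcal U[t,T]$ consists of the $U$-valued $\{\F^t_s\}$-progressively
measurable processes. The state \eqref{state} takes values in $\R^n$. We keep the
assumptions of \cite{DS25}.

\medskip\noindent
{\bf (H1)} $f$ and $\sigma$ are continuous, and Lipschitz in $(x,u)$ uniformly in
time.

\noindent
{\bf (H2)} The same holds for $l$, and $g$ is bounded and Lipschitz.

\noindent
{\bf (H3)} $f,\sigma,l,g$ are twice differentiable in $x$, with first and second
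derivatives that are bounded and Lipschitz in $(x,u)$.

\medskip\noindent
{\bf Problem (SR).} Given $(t,x)\in[0,T)\times\R^n$, find a control that attains
\[
 V(t,x):=\inf_{u\in\mathcal U[t,T]}J(t,x;u).
\]

We have $V(T,\cdot)=g$. So if $V\in C^{1,2}$, then $V$ is bounded, and by Taylor's
formula $V_x$ is bounded too. The only result of control theory that we use is
the following standard form of the DPP.

\begin{lemma}\label{dpp}
Let (H1), (H2) hold, and let $V$ be finite and continuous. For any $(t,x)$ and
$u\in\mathcal U[t,T]$, with state $X$, put
\[
 \Gamma_s:=\exp\Big\{\mu\int_t^s l(r,X_r,u_r)\,dr+\mu V(s,X_s)\Big\}.
\]
Then
\begin{enumerate}
\item[(a)] $\Gamma_t\le\E\Gamma_\tau$ for every stopping time $\tau$ with values
in $[t,T]$;
\item[(b)] $\Gamma_s\le\E[\Gamma_T\mid\F^t_s]$ a.s., for every $s\in[t,T]$.
\end{enumerate}
\end{lemma}

Part (a) is one half of the DPP with stopping times for measurable rewards
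\cite[Section 3.3]{ET13}, applied to the state $(X,\int l\,dr)$; compare
\cite[Theorem 1]{M21}. Part (b) is the definition of $V$: once the Brownian path
up to time $s$ is frozen, the remainder of $u$ is a control in $\mathcal U[s,T]$.

Now fix $(t,x)$ and an optimal pair $(\bar u,\bar X)$ with finite cost. A bar on
a coefficient or on one of its derivatives means evaluation at
$(s,\bar X_s,\bar u_s)$. Define the positive martingale $\Lambda$ and the
$\R^d$-valued process $\theta$ by
\begin{equation}\label{theta}
 \Lambda_s:=e^{-\mu V(t,x)}\,
 \E\Big[e^{\mu\int_t^T\bar l\,dr+\mu g(\bar X_T)}\,\Big|\,\F^t_s\Big],
 \qquad d\Lambda_s=\Lambda_s\theta_s^\top dW_s .
\end{equation}
In the BSDE notation of \cite{DS25,DS26}, $\theta=\mu\bar Z^\top$. Optimality
gives $\Lambda_t=1$. By Girsanov's theorem, the process given by
\[
 d\tW_s:=dW_s-\theta_s\,ds
\]
is a Brownian motion under the equivalent probability $d\tP:=\Lambda_T\,d\PP$.

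The Hamiltonian and the generalized Hamiltonian are
\begin{align*}
 H(s,x,u,p,q)&:=l+\ip{p}{f}+\sum_j\ip{q_j+\theta_jp}{\sigma_j},\\
 G(s,x,u,p,P)&:=l+\ip{p}{f}+\frac\mu2|\sigma^\top p|^2
   +\frac12\sum_j\ip{P\sigma_j}{\sigma_j},
\end{align*}
where $l,f,\sigma$ are evaluated at $(s,x,u)$. Put
\[
 C_j:=\bar\sigma_{j,x},\qquad A:=\bar f_x+\sum_j\theta_jC_j,\qquad
 S:=\bar H_{xx}+\mu\sum_j(q_j+C_j^\top p)(q_j+C_j^\top p)^\top ,
\]
so that $\bar H_x=\bar l_x+A^\top p+\sum_jC_j^\top q_j$. The first- and
second-order adjoint equations are
\begin{align}
 dp&=-\bar H_x\,ds+q\,d\tW,\qquad p_T=g_x(\bar X_T),\label{adj1}\\
 dP&=-\Big[A^\top P+PA+\sum_j\big(C_j^\top PC_j+C_j^\top Q_j+Q_jC_j\big)
      +S\Big]ds+\sum_jQ_j\,d\tW_j,\notag\\
 P_T&=g_{xx}(\bar X_T),\label{adj2}
\end{align}
with $P,Q_j$ symmetric. A solution is called \emph{square-integrable} if its
components belong to $L^2(ds\otimes d\PP)$.

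With $\theta$ given by \eqref{theta}, each equation is linear in its unknown.
This is the form used in \cite[(3.4), (3.5)]{DS26}. Replacing $\theta$ by
$\mu\bar\sigma^\top p$ everywhere, also in $\tW$, gives what we call the
\emph{nonlinear form}. After $A$, $S$ and $\tW$ are written out, it is exactly
\cite[(2.11), (2.12)]{DS25}.

\begin{definition}\label{def}
A continuous process $\varphi$ is \emph{$\Lambda$-integrable} if
$\sup_{t\le s\le T}\Lambda_s(1+|\varphi_s|)$ belongs to $L^r(\PP)$ for some $r>1$.
\end{definition}

\begin{remark}
The risk-sensitive MP is derived in \cite{LZ05} from Peng's MP for the
exponentiated cost. Up to constant factors, Peng's adjoint processes have
$\Lambda$, $\Lambda p$ and $\Lambda(P+\mu pp^\top)$ among their components. This is
why integrability is asked of the products with $\Lambda$.
\end{remark}

\section{Main result}

\begin{theorem}\label{main}
Let (H1)--(H3) hold, let $V\in C^{1,2}$, and let $(\bar u,\bar X)$ be optimal for
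Problem (SR) at $(t,x)$. Evaluate the derivatives of $V$ at $(s,\bar X_s)$.
\begin{enumerate}
\item[(i)] For a.e.\ $s\in[t,T]$, $\PP$-a.s.,
\begin{equation}\label{rel0}
 -V_s=G(s,\bar X_s,\bar u_s,V_x,V_{xx})=\inf_{u\in U}G(s,\bar X_s,u,V_x,V_{xx}).
\end{equation}
\item[(ii)] The pair
\begin{equation}\label{rel1}
 p_s=V_x(s,\bar X_s),\qquad q_s=V_{xx}(s,\bar X_s)\,\sigma(s,\bar X_s,\bar u_s)
\end{equation}
is a square-integrable solution of \eqref{adj1}. It satisfies
$\theta=\mu\bar\sigma^\top p$, so it also solves the nonlinear form. Every solution
of \eqref{adj1} with $\Lambda$-integrable first component coincides with it.
\item[(iii)] If $(P,Q)$ solves \eqref{adj2} with this $(p,q)$, and $P$ is
$\Lambda$-integrable, then
\begin{equation}\label{rel2}
 V_{xx}(s,\bar X_s)\le P_s\qquad\text{for all }s\in[t,T],\ \PP\text{-a.s.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the HJB expression.} Define two functions of $(s,y,u)$, with the
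derivatives of $V$ taken at $(s,y)$:
\[
 R:=V_s+G(s,y,u,V_x,V_{xx}),\qquad Z:=\sigma^\top V_x .
\]
Along any controlled state, It\^o's formula gives
$d\Gamma=\mu\Gamma(R\,ds+Z^\top dW)$. Suppose that $R(s,y,u)<0$ for some $s<T$.
Start at $(s,y)$ with the constant control $u$, and stop on leaving a small
neighbourhood in which $R<0$. Then $\E\Gamma_\tau<\Gamma_s$, contrary to
Lemma~\ref{dpp}(a). Hence $R\ge0$.

Along the optimal pair, $\E[\Gamma_T\mid\F^t_s]-\Gamma_s$ is therefore a local
supermartingale. It is nonnegative by Lemma~\ref{dpp}(b) and starts at $0$, so it
vanishes. Thus $\Gamma=\Gamma_t\Lambda$, and comparing differentials gives
\begin{equation}\label{R}
 R(s,\bar X_s,\bar u_s)=0,\qquad \theta_s=\mu Z(s,\bar X_s,\bar u_s)
 \qquad\text{a.e., a.s.}
\end{equation}
Together with $R\ge0$ this proves (i). From now on $(p,q)$ denotes the pair
\eqref{rel1}. It is square-integrable because $V_x,V_{xx}$ are bounded and
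$\sigma$ has linear growth, and $\theta=\mu\bar\sigma^\top p$ by \eqref{R}.

\smallskip
\emph{Step 2: an It\^o identity.} Let $d\xi=\alpha\,ds+\beta\,dW$ be an
$\R^n$-valued It\^o process. A superscript $\e$ on a function means evaluation at
$(s,\bar X_s+\e\xi_s,\bar u_s)$. The process $\bar X+\e\xi$ has drift $f^\e-a^\e$
and diffusion coefficient $\sigma^\e-b^\e$, where
\[
 a^\e:=f^\e-f^0-\e\alpha,\qquad b^\e:=\sigma^\e-\sigma^0-\e\beta .
\]
By It\^o's formula and the definition of $R$,
\begin{align*}
 dV^\e={}&\Big[R^\e-l^\e-\frac\mu2|Z^\e|^2-\ip{V_x^\e}{a^\e}
   -\sum_j\ip{V_{xx}^\e(\sigma_j^\e-\tfrac12b_j^\e)}{b_j^\e}\Big]ds\\
  &+\sum_j\big[Z_j^\e-\ip{V_x^\e}{b_j^\e}\big]dW_j .
\end{align*}
Subtract the case $\e=0$, in which $R^0=0$, and substitute
$dW=d\tW+\mu Z^0ds$. The terms in $Z$ complete a square, and we obtain
\begin{equation}\label{key}
 d(V^\e-V^0)=(R^\e-K^\e)\,ds
 +\sum_j\big[\ip{V_x^\e}{\bar\sigma_j+\e\beta_j}-\ip{p}{\bar\sigma_j}\big]d\tW_j,
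\end{equation}
where
\begin{gather*}
 K^\e:=l^\e-l^0+\ip{V_x^\e}{a^\e}+\sum_j\ip{c_j^\e}{b_j^\e}
       +\frac\mu2|Z^\e-Z^0|^2,\\
 c_j^\e:=V_{xx}^\e(\sigma_j^\e-\tfrac12b_j^\e)+\theta_jV_x^\e .
\end{gather*}
As $\e\to0$,
\begin{equation}\label{lim}
 V_x^\e\to p,\qquad c_j^\e\to q_j+\theta_jp,\qquad
 \e^{-1}(Z_j^\e-Z_j^0)\to\ip{q_j+C_j^\top p}{\xi}.
\end{equation}
The limits in \eqref{lim}, \eqref{first} and \eqref{second} hold pointwise in
$(s,\omega)$. By Taylor's formula the converging quantities are bounded,
uniformly in $0<|\e|\le1$, wherever $\bar X,\xi,\alpha,\beta$ are bounded.

\smallskip
\emph{Step 3: the first difference.} Take $\xi\equiv h\in\R^n$, so that
$\alpha=0$ and $\beta=0$. Then $a^\e/\e\to\bar f_xh$ and $b_j^\e/\e\to C_jh$, whence
\begin{equation}\label{first}
 \frac{V^\e-V^0}{\e}\to\ip{p}{h},\qquad
 \frac{K^\e}{\e}\to\ip{\bar H_x}{h},\qquad
 \frac{\ip{V_x^\e-p}{\bar\sigma_j}}{\e}\to\ip{q_j}{h}.
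\end{equation}
Each path of $\bar X$ is bounded, so these limits also hold in $L^2(t,T)$ a.s.
Integrate \eqref{key} over $[t,s]$ and divide by $\e$. We get
\[
 \frac1\e\int_t^sR^\e\,dr\longrightarrow
 \Big\langle p_s-p_t+\int_t^s\bar H_x\,dr-\int_t^sq\,d\tW,\ h\Big\rangle
 \qquad\text{in probability.}
\]
The left side is nonnegative for $\e>0$ and nonpositive for $\e<0$, so the limit
is zero. Since $h$ is arbitrary and $V(T,\cdot)=g$, the pair $(p,q)$ solves
\eqref{adj1}.

\smallskip
\emph{Step 4: the second difference.} Take $\xi=\Phi h$, where
\[
 d\Phi=\bar f_x\Phi\,ds+\sum_jC_j\Phi\,dW_j
      =A\Phi\,ds+\sum_jC_j\Phi\,d\tW_j,\qquad \Phi_t=I .
\]
Since $\bar f_x$ and $C_j$ are bounded, $\Phi$ is invertible and $\sup_s|\Phi_s|$
has all moments under $\PP$ \cite[Chapter 1, Section 6]{YZ99}. Now
$\alpha=\bar f_x\xi$ and $\beta_j=C_j\xi$, so
\[
 \e^{-2}a^\e\to\tfrac12\bar f_{xx}[\xi,\xi],\qquad
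 \e^{-2}b_j^\e\to\tfrac12\bar\sigma_{j,xx}[\xi,\xi].
\]
With \eqref{lim} and the definition of $S$, this gives
\begin{equation}\label{second}
 \frac{V^\e+V^{-\e}-2V^0}{\e^2}\to\ip{V^0_{xx}\xi}{\xi},\qquad
 \frac{K^\e+K^{-\e}}{\e^2}\to\ip{S\xi}{\xi}.
\end{equation}
Stop all processes when $|\bar X|+|\xi|$ first reaches a level $k>|x|+|h|$. As
$R^\e\ge0$, identity \eqref{key} shows that the stopped process
$V^\e-V^0+\int_t^\cdot K^\e dr$ is a $\tP$-submartingale. Add the processes for
$\e$ and $-\e$, and divide by $\e^2$. By bounded convergence the limit is again a
$\tP$-submartingale. Since $k$ is arbitrary,
\begin{equation}\label{sub}
 \ip{V^0_{xx}\xi}{\xi}+\int_t^\cdot\ip{S\xi}{\xi}\,dr
 \quad\text{is a local $\tP$-submartingale.}
\end{equation}

\smallskip
\emph{Step 5: conclusion.} Let $(p',q')$ solve \eqref{adj1} and let $(P,Q)$ solve
\eqref{adj2}. Since $d\xi=A\xi\,ds+\sum_jC_j\xi\,d\tW_j$, the product rule shows
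that
\[
 \ip{p'-p}{\xi}\qquad\text{and}\qquad
 \ip{P\xi}{\xi}+\int_t^\cdot\ip{S\xi}{\xi}\,dr
\]
have no drift under $\tP$. In view of \eqref{sub}, each of
\[
 N=\ip{p'-p}{\xi},\qquad N=\ip{(P-V_{xx}^0)\xi}{\xi}
\]
is a local $\tP$-supermartingale with $N_T=0$. So $\Lambda N$ is a local
$\PP$-supermartingale. If $p'$, respectively $P$, is $\Lambda$-integrable, then
$\E\sup_s|\Lambda_sN_s|<\infty$ by H\"older's inequality. Therefore
\[
 \Lambda_sN_s\ge\E[\Lambda_TN_T\mid\F^t_s]=0 .
\]
By continuity, a.s.\ $N_s\ge0$ for all $s$ and all $h$. As $h$ varies,
$\xi_s=\Phi_sh$ ranges over $\R^n$. The first choice of $N$ gives $p'=p$, and hence
$q'=q$. The second gives \eqref{rel2}.
\end{proof}

Under the usual boundedness assumptions, $\Lambda$-integrability need not be
checked.

\begin{corollary}\label{cor}
Let the assumptions of Theorem~\ref{main} hold.
\begin{enumerate}
\item[(a)] Suppose that $\theta$ is bounded, as it is when $\sigma$ is bounded, or
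that $l$ is bounded above. Then \eqref{rel1} and \eqref{rel2} hold for all
square-integrable solutions of \eqref{adj1} and \eqref{adj2}.
\item[(b)] If $\sigma$ is bounded, then \eqref{rel1} is the only square-integrable
solution of the nonlinear form of \eqref{adj1} whose first component is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $\theta$ is bounded, $\sup_s\Lambda_s$ has all moments. If $l$ is bounded
above, $\Lambda=\Gamma/\Gamma_t$ is bounded. The coefficients $\theta$ and $A$ grow
at most linearly in $\bar X$, and for the pair \eqref{rel1} the term $S$ grows at
most quadratically. For a square-integrable solution of either equation, the
inequalities of H\"older and Doob then put the supremum of the first component in
$L^{3/2}(\PP)$. So this component is $\Lambda$-integrable.

(b) Let $(p',q')$ be another such solution and put $\theta'=\mu\bar\sigma^\top p'$.
The nonlinear terms of the two equations differ by
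\[
 \sum_j\theta_j'\big(q_j'-q_j+C_j^\top(p'-p)\big)
 +\mu\sum_j\ip{\bar\sigma_j}{p'-p}\,(q_j+C_j^\top p).
\]
Here $\theta',\bar\sigma,p,q$ are bounded. Thus $(p'-p,q'-q)$ solves a homogeneous
linear BSDE with bounded coefficients and terminal value $0$, and it vanishes.
\end{proof}

\begin{remark}
Relations \eqref{rel0}, \eqref{rel1} and \eqref{rel2} are the three conclusions
of \cite[Theorem 3.1]{DS25}. Whenever the first-order equation of \cite{DS25} has
just one square-integrable solution, part (ii) identifies it with no further
condition. The comparison theorem used there for \eqref{rel2} requires a
Lipschitz generator, which for \eqref{adj2} means bounded $\theta$.
Corollary~\ref{cor}(a) covers that case, as well as the case of bounded $l$
considered in \cite{DS26}.
\end{remark}

\section{Examples on the choice of the adjoint processes}

We show that square integrability alone does not determine the adjoint processes,
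contrary to the uniqueness assertion in \cite[Lemma 2.2]{DS25}. For related
non-uniqueness phenomena, and the role of strict local martingales in them, see
\cite{FMW,X}. In both examples $U$ is a single point, $\mu=1$ and $t=0$.
Assumptions (H1)--(H3) hold, and $V$ is smooth with bounded derivatives of all
orders.

\subsection{The nonlinear form}

Let $n=d=5$, $T=1$, $x=0$, $\sigma=I$, and let $f,l,g$ vanish. Then $V=0$ and
$\bar X=W$. With $\rho=1-s$, put
\[
 k(s,y):=\rho^{-5/2}e^{-|y|^2/(2\rho)},\qquad v:=\log(1+k).
\]
Then $v_s+\frac12\Delta v+\frac12|\nabla v|^2=0$ for $s<1$. Differentiating this
equation shows that
\[
 p=\nabla v,\qquad q=P=\nabla^2v,\qquad Q_j=\partial_j\nabla^2v,
\]
evaluated at $(s,W_s)$, satisfy the nonlinear form of \eqref{adj1} and
\eqref{adj2} on $[0,1)$. They tend to $0$ as $s\uparrow1$, because $W_1\ne0$ a.s.

For $i=1,2,3$, the chain rule and $\min(1,k)^2\le k^{1/10}$ give constants
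$\kappa,\kappa'$ such that
\[
 |\nabla^iv|^2\le\kappa\rho^{-i}\big(1+|y|^2/\rho\big)^ik^{1/10},\qquad
 \int_{\R^5}|\nabla^iv|^2dy\le\kappa'\rho^{9/4-i}\le\kappa'\rho^{-3/4}.
\]
These derivatives are bounded for $s\le\frac12$, and the density of $W_s$ is
bounded for $s\ge\frac12$. So the solution is square-integrable. But $p$ is not
identically zero and $P_0=-\frac12I$. Both \eqref{rel1} and \eqref{rel2} fail for
it.

\subsection{Unbounded $\sigma$ and $l$}

Here $(p,q)$ is the pair \eqref{rel1}, and yet \eqref{rel2} fails for a
square-integrable solution of \eqref{adj2}. We use two facts about
$dY=b(Y)\,ds+dW$, $Y_0=y$, for locally Lipschitz $b$ with primitive $B$
\cite[Section 5.5]{KS91}. First, the probability of no explosion up to time $T$
equals the mean of the stochastic exponential of $\int b(y+W)\,dW$ at time $T$.
Second, by Feller's test, explosion has positive probability if and only if one
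of the two integrals
\begin{equation}\label{feller}
 \int_0^{\pm\infty}e^{-2B(y)}\int_0^ye^{2B(z)}\,dz\,dy
\end{equation}
is finite.

Let $n=2$, $d=1$, $f=(x_1/2,0)^\top$, $\sigma=(x_1,0)^\top$, and start at
$(1,0)^\top$. Then $\bar X=(e^W,0)^\top$. Choose a smooth $v$ with $v(y)=0$ for
$y\le-1$ and $v(y)=\sin(e^{y/4})$ for $y\ge0$. Set
\[
 g:=v(\log x_1),\qquad l:=-\tfrac12\big(v''+(v')^2\big)(\log x_1),
\]
both extended by $0$ to $x_1\le0$. As $x_1\to\infty$, their $i$th derivatives are
$O(x_1^{-3i/4})$ and $O(x_1^{1/2-3i/4})$, so (H1)--(H3) hold.

From any initial point with $x_1>0$, the process
$\exp\{g(X)-g(x)+\int l\,dr\}$ is the stochastic exponential of
$\int v'(\log X^1)\,dW$. It has mean one, since $b=v'$ has a bounded primitive.
For $x_1\le0$ the cost is zero. Hence $V=g$, $R\equiv0$ and $\theta=v'(W)$.

Put $\gamma:=\theta+\frac12|\theta|$, and let $dM=M\gamma\,d\tW$, $M_0=1$. Under
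$\PP$ the drift of $M^2$ is $M^2(\gamma^2-2\gamma\theta)=-\frac34M^2\theta^2$. By
localization and Fatou's lemma,
\begin{equation}\label{M}
 \E M_\tau^2+\frac34\,\E\int_0^\tau M^2\theta^2\,ds\le1
 \qquad\text{for every stopping time }\tau\le T.
\end{equation}
On the other hand, $\Lambda M$ is the stochastic exponential of $\int b(W)\,dW$
with $b=2v'+\frac12|v'|$. Here $B(y)=e^{y/4}/\pi+O(1)$ as $y\to+\infty$, so
\eqref{feller} is finite at $+\infty$. We may therefore fix $T$ so large that
$\widetilde\E M_T=\E[\Lambda_TM_T]<1$, where $\widetilde\E$ is expectation under
$\tP$.

The local $\tP$-martingale $D_s:=M_s-\widetilde\E[M_T\mid\F^0_s]$ satisfies
$0\le D\le M$, $D_0>0$ and $D_T=0$. Write $dD=\nu\,d\tW$. Under $\PP$ the drift of
$D^2$ is $\nu^2-2D\nu\theta\ge\frac12\nu^2-2M^2\theta^2$. By \eqref{M} and
localization, $(D,\nu)$ is square-integrable.

Since $R\equiv0$, the process in \eqref{sub} is a local $\tP$-martingale for every
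$h$. This says that the It\^o process $g_{xx}(\bar X)$ solves \eqref{adj2}. It is
bounded, and so is its integrand. Let $e_2=(0,1)^\top$. As
$A^\top e_2=C_1^\top e_2=0$, the process
\[
 P:=g_{xx}(\bar X)-D\,e_2e_2^\top
\]
gives another square-integrable solution of \eqref{adj2}. It violates
\eqref{rel2} at $s=0$. So in Theorem~\ref{main}(iii), $\Lambda$-integrability
cannot be replaced by square integrability.

\section{Concluding remarks}

For $V\in C^{1,2}$, the relations \eqref{rel1} and \eqref{rel2} come from the
first- and second-order conditions for the minimum of $\e\mapsto\int R^\e\,ds$ at
$\e=0$. The function $R$ need not be differentiable in the state, but identity
\eqref{key} lets us take the differences after integrating in time. Steps 2--4
are local. Integrability enters in Step 5, to select a solution of the adjoint
equations, and Section 4 shows that a selection cannot be avoided.

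The argument needs It\^o's formula for $V$, so it does not replace the viscosity
results of \cite{DS26} for nonsmooth value functions. It would be interesting to
know whether it can replace the comparison theorem in the mean-field problem of
\cite{CNW26}.

\begin{thebibliography}{99}

\bibitem{B82} A. Bensoussan, \emph{Lectures on Stochastic Control}, Lecture Notes
in Math., 972, Springer, 1982.

\bibitem{CNW26} G. Cui, T. Nie, G. Wang, Connection between MP and DPP for
mean-field stochastic optimal control problems, arXiv:2610.18437, 2026.

\bibitem{DTT15} B. Djehiche, H. Tembine, R. Tempone, A stochastic maximum
principle for risk-sensitive mean-field type control, \emph{IEEE Trans. Autom.
Control}, 60(10), 2640--2649, 2015.

\bibitem{DS25} H. Dong, J. Shi, Relationship between maximum principle and
dynamic programming principle for risk-sensitive stochastic optimal control
problems with applications, arXiv:2507.06504, 2025.

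\bibitem{DS26} H. Dong, J. Shi, Relationship between MP and DPP for
risk-sensitive stochastic optimal control problems: viscosity solution framework,
arXiv:2602.05361, 2026.

\bibitem{EH03} N. El Karoui, S. Hamad\`ene, BSDEs and risk-sensitive control,
zero-sum and nonzero-sum game problems of stochastic functional differential
equations, \emph{Stoch. Proc. Appl.}, 107(1), 145--169, 2003.

\bibitem{ET13} N. El Karoui, X. Tan, Capacities, measurable selection and dynamic
programming. Part II: application in stochastic control problems,
arXiv:1310.3364, 2013.

\bibitem{FR75} W.H. Fleming, R.W. Rishel, \emph{Deterministic and Stochastic
Optimal Control}, Springer, 1975.

\bibitem{FMW} C. Frei, M. Mocha, N. Westray, BSDEs in utility maximization with
BMO market price of risk, arXiv:1107.0183, 2011.

\bibitem{HP06} Y. Hu, S. Peng, On the comparison theorem for multidimensional
BSDEs, \emph{C. R. Acad. Sci. Paris, Ser. I}, 343(2), 135--140, 2006.

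\bibitem{IRR} P. Imkeller, A. R\'eveillac, A. Richter, Differentiability of
quadratic BSDEs generated by continuous martingales, arXiv:0907.0941, 2009.

\bibitem{J73} D.H. Jacobson, Optimal stochastic linear systems with exponential
performance criteria and their relation to deterministic differential games,
\emph{IEEE Trans. Autom. Control}, 18(2), 124--131, 1973.

\bibitem{KS91} I. Karatzas, S.E. Shreve, \emph{Brownian Motion and Stochastic
Calculus}, 2nd ed., Springer, 1991.

\bibitem{LZ05} A.E.B. Lim, X.Y. Zhou, A new risk-sensitive maximum principle,
\emph{IEEE Trans. Autom. Control}, 50(7), 958--966, 2005.

\bibitem{M21} J. Moon, Generalized risk-sensitive optimal control and
Hamilton--Jacobi--Bellman equation, \emph{IEEE Trans. Autom. Control}, 66(5),
2319--2325, 2021.

\bibitem{MDB19} J. Moon, T.E. Duncan, T. Ba\c{s}ar, Risk-sensitive zero-sum
differential games, \emph{IEEE Trans. Autom. Control}, 64(4), 1503--1518, 2019.

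\bibitem{NSW17} T. Nie, J. Shi, Z. Wu, Connection between MP and DPP for
stochastic recursive optimal control problems: viscosity solution framework in
the general case, \emph{SIAM J. Control Optim.}, 55(5), 3258--3294, 2017.

\bibitem{P90} S. Peng, A general stochastic maximum principle for optimal control
problems, \emph{SIAM J. Control Optim.}, 28(4), 966--979, 1990.

\bibitem{W90} P. Whittle, A risk-sensitive maximum principle, \emph{Syst. Control
Lett.}, 15(3), 183--192, 1990.

\bibitem{X} H. Xing, On backward stochastic differential equations and strict
local martingales, arXiv:1105.2973, 2011.

\bibitem{YZ99} J. Yong, X.Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems
and HJB Equations}, Springer, 1999.

\bibitem{Z91} X.Y. Zhou, A unified treatment of maximum principle and dynamic
programming in stochastic controls, \emph{Stoch. Stoch. Rep.}, 36, 137--161,
1991.

\end{thebibliography}
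\end{document}
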